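# Sharp limits of single-Laplacian preconditioning for monolithically coupled multiphysics problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an interface reaches the outer boundary, the robust preconditioners of Holter, Kuchta and Mardal can contain a sum of two fractional Laplacians, one with Dirichlet and one with Neumann conditions. Rational approximation and fast transforms, however, evaluate functions of one operator. We determine up to constants what is lost by using only one. We treat piecewise constant multipliers on quasi-uniform meshes of size $h$ on a segment or a planar Lipschitz polygon.

Consider all positive functions of all operators between the Neumann and the Dirichlet Laplacian, both allowed to depend on the parameters. For the Darcy–Stokes block with $h\le\varepsilon=\sqrt{\mu K}\le1$, the least condition number in this class is of order $1+\min\{\log(1/\varepsilon),\log(\varepsilon/h)\}^2$. For the Neumann–Dirichlet diffusion block with contrast $r\ge1$, it is of order $1+\min\{r,\log^2(1/h)/r\}$. Diagonal scaling in the best parameter-independent $L^2$-orthonormal basis has a worst case of order $\log(1/h)$. The loss disappears if stiffness and mass are both weighted by the distance to the edge of the interface: each block is then uniformly equivalent to a function of one explicit sparse matrix pair.

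## 1. Introduction

The subject of this paper is the interface block in the monolithic preconditioners of Holter, Kuchta and Mardal [11]. We ask how far this block can be simplified without losing robustness.

Our main example is the Darcy–Stokes problem
$$
-\mu\Delta\mathbf u_f+\nabla p_f=\mathbf f_f,\quad \nabla\cdot\mathbf u_f=0\ \text{ in }\Omega_f,\qquad
K^{-1}\mathbf u_p+\nabla p_p=0,\quad\nabla\cdot\mathbf u_p=f_p\ \text{ in }\Omega_p .
$$
Mass conservation across the interface $\Gamma$ is imposed by a Lagrange multiplier. In [11] the multiplier is measured in the intersection of the spaces required by the two subproblems, and each subproblem brings its own boundary condition on $\partial\Gamma$.

Let $L_N$ and $L_D$ be the discretizations of $-\Delta+I$ on $\Gamma$ with Neumann and Dirichlet conditions. Up to scalar factors, the following blocks result:
$$
S^{DS}_\varepsilon=\varepsilon^2L_D^{1/2}+L_N^{-1/2},\qquad
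S^{0}_\varepsilon=\varepsilon^2L_N^{1/2}+L_D^{-1/2},\qquad
S^{ND}_r=r^{-1}L_N^{-1/2}+L_D^{-1/2}. \tag{1.1}
$$
Here $\varepsilon=\sqrt{\mu K}$. The first block belongs to the main Darcy–Stokes configuration [11, §4], where $\Gamma$ meets the Neumann boundaries. The second belongs to homogeneous Dirichlet conditions [11, Remark 4.1]. The third belongs to two diffusion problems with conductivity ratio $r=\kappa_1/\kappa_2$, where $\Gamma$ meets a Neumann boundary on one side and a Dirichlet boundary on the other [11, Example 2.2]. Hu, Kuchta, Mardal and Wang [12] have since proved well-posedness of the Darcy–Stokes problem in such norms.

The blocks (1.1) are computed in [11] by dense eigendecompositions. A scalable alternative is rational approximation. It was applied to a single power in [9], and to the full Darcy–Stokes sum by Budiša et al. [7]. The interface in [7] is closed, so both terms are functions of the same Laplacian. On an open interface one would like to select one boundary condition, and perhaps adjust the function to compensate. The experiments in [11], and those for the Biot–Stokes problem in [3], show that the selection matters. Other works avoid fractional operators by changing the formulation [4, 10].

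The closest known estimate is the factor $\log^2(1/h)$ between the squared discrete $H^{1/2}$ and $H^{1/2}_{00}$ norms. It comes from substructuring theory [5] and is sharp [6]. It compares two given norms, and leaves open whether another operator or another function could remove the loss.

We answer this question in the discrete setting of §2, as follows.

* No function of an operator between $L_N$ and $L_D$ is robust for $S^{DS}_\varepsilon$ or $S_r^{ND}$, even if both depend on the parameters. Up to a constant, nothing in this class improves on the better of $L_N$ and $L_D$ (Theorem 3.1).
* For each family in (1.1), diagonal scaling in a parameter-independent $L^2$-orthonormal basis loses a factor of order at least $\log(1/h)$ in the worst case. Some basis attains this order (Theorem 3.2).
* $S^{DS}_\varepsilon$ and $S^{ND}_r$ are each uniformly equivalent to a function of one sparse pair of weighted stiffness and mass matrices (Theorems 4.2 and 5.1). For $S^0_\varepsilon$, a Robin condition is enough (Remark 4.3).

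To our knowledge these results are new. The lower bounds concern the two classes just described. They do not exclude preconditioners that combine several operators or use non-orthogonal bases, such as the wavelets of [8]. Square roots of degenerate weighted Laplacians were used by Alouges and Averseng [1] to precondition individual integral operators on open curves. The additional requirement here is that one pair must represent two different boundary conditions, uniformly in their relative weight.

Section 2 collects notation and estimates, and Section 3 proves the lower bounds. Sections 4 and 5 give the constructions. The appendices contain the proof of a geometric lemma and explicit rational formulas.

## 2. Preliminaries

Let $\Gamma$ be a segment or a connected planar Lipschitz polygon, of diameter one. It carries a conforming, shape-regular, quasi-uniform simplicial mesh with largest cell diameter $h\le1/2$. We put $\ell=\log(1/h)$. Operators act on the space $\Lambda_h$ of piecewise constants, with the $L^2$ inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. A positive function is identified with its multiplication operator.

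Inequalities between symmetric operators refer to quadratic forms. Constants in $\lesssim$ and $\simeq$ depend only on $\Gamma$ and the mesh regularity, and in §3 also on the constant $\gamma$ in (3.1). For symmetric positive definite (SPD) $S$ and $P$, $\operatorname{cond}(S,P)$ is the ratio of the extreme eigenvalues of $P^{-1}S$.

Let $[u]$ and $\{u\}$ be the jump and average on a facet $F$, and let $h_F\simeq h$ be the local mesh size. For a positive weight $a\in\Lambda_h$ set
$$
\|u\|_a^2=(au,u),\qquad |u|_a^2=\sum_{F\text{ interior}}\int_F h_F^{-1}\{a\}[u]^2,\qquad \|u\|_\partial^2=\int_{\partial\Gamma}u^2 .
$$
We write $|u|$ when $a=1$. The operators of [11] are given by
$$
(L_Nu,u)=|u|^2+\|u\|^2,\qquad (L_Du,u)=(L_Nu,u)+\sum_{F\subset\partial\Gamma}\int_Fh_F^{-1}u^2 .
$$
Thus $I\le L_N\le L_D\lesssim h^{-2}$. We also use the Robin operators
$$
(R_su,u)=(L_Nu,u)+s^{-1}\|u\|^2_\partial .
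$$
For $X=N,D$ we write $\|u\|_X^2=(L_X^{1/2}u,u)$ and $\|u\|_{X'}^2=(L_X^{-1/2}u,u)$.

We assume throughout that $h\le\varepsilon\le1$ and $r\ge1$. Outside these ranges, each block in (1.1) is uniformly equivalent to a multiple of the block at the nearest endpoint.

**Interpolation.** The geometric mean of SPD operators is $A\#M=M(M^{-1}A)^{1/2}$. It is symmetric in $A$ and $M$, and for every linear map $T$ it satisfies [15]
$$
T'A_2T\le cA_1,\quad T'M_2T\le cM_1\quad\Longrightarrow\quad T'(A_2\#M_2)T\le c\,A_1\#M_1. \tag{2.1}
$$
In particular, square roots preserve operator inequalities.

Sums over $s$ always run over integer powers of two. For SPD $L$ let
$$
k_s(L;u)=\min_v\ s(Lv,v)+s^{-1}\|u-v\|^2 .
$$
The $K$- and $J$-methods of interpolation [2] take the form
$$
(L^{1/2}u,u)\simeq\sum_sk_s(L;u), \tag{2.2}
$$
$$
(L^{1/2}u,u)\lesssim\sum_s\big(s(Lu_s,u_s)+s^{-1}\|u_s\|^2\big)\quad\text{if }u=\sum_su_s. \tag{2.3}
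$$
Both follow in an eigenbasis of $L$ from $\sum_s s/(1+s^2x)\simeq x^{-1/2}$, the second by the Cauchy–Schwarz inequality.

**Estimates near $\partial\Gamma$.** On a cell with barycentre $x_T$ let $\rho=h+\operatorname{dist}(x_T,\partial\Gamma)$. Then $h\le\rho\le1$. The values of $\rho$ on touching cells differ by at most $2h$, and $\rho\le2h$ on cells touching $\partial\Gamma$. Put
$$
\Gamma_s=\{\rho\le s\},\qquad w_s=\min\{\rho/s,1\},
$$
and let $\|\cdot\|_{\Gamma_s}$ be the $L^2(\Gamma_s)$ norm. The following versions of classical inequalities are proved in Appendix A.

**Lemma 2.1.** *There is a constant $q\ge4$ such that, for $u\in\Lambda_h$,*
$$
\|u/\rho\|^2\lesssim(L_Du,u), \tag{2.4}
$$
$$
\|u\|^2_{\Gamma_s}\lesssim s\|u\|_\partial^2+s^2|u|^2\qquad(s\ge h), \tag{2.5}
$$
$$
\|u\|_\partial^2\lesssim s^{-1}\|u\|^2+s|u|^2\qquad(0<s\le1), \tag{2.6}
$$
$$
\lfloor\log_q(s_2/s_1)\rfloor\,\|u\|_\partial^2\lesssim\int_{s_1<\rho\le s_2}u^2/\rho+s_2|u|^2\qquad(h\le s_1\le s_2\le1). \tag{2.7}
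$$
*For $h\le s\le1$ there is a linear map $E_s$ on $\Lambda_h$ such that, with $w=w_s$ and $\alpha\in\{0,1\}$,*
$$
\|E_su\|^2\lesssim\|u\|^2_{w^\alpha},\qquad |E_su|^2+s^{-2}\|u-E_su\|^2_{w^\alpha}\lesssim|u|^2_{w^{\alpha+2}}. \tag{2.8}
$$

Note that $R_h\simeq L_D$ and $R_1\simeq L_N$. By (2.5), $\Gamma_s$ has measure $\lesssim s$.

Let $\chi$ equal $1$ on $[0,2]$, equal $0$ on $[3,\infty)$, and be linear in between. For $s\ge h$ put $\chi_s=\chi(\rho/s)$ and $\eta_s=1-\chi_s$. Then $\eta_s$ vanishes on the boundary cells. Its jumps are at most $2h/s$ and occur only within $\Gamma_{5s}$. The product rule $[ab]=\{a\}[b]+[a]\{b\}$ and (2.5) therefore give
$$
(L_D\eta_su,\eta_su)+s^{-2}\|\chi_su\|^2\lesssim(L_Nu,u)+s^{-2}\|u\|^2_{\Gamma_{5s}}\lesssim(R_su,u). \tag{2.9}
$$

Part (a) of the next lemma is a discrete form of the Lions–Magenes description of $H^{1/2}_{00}$ [16]. Part (d) is a Robin variant of the logarithmic estimate in [5].

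**Lemma 2.2.**

(a) $L_D^{1/2}\simeq L_N^{1/2}+\rho^{-1}$.

(b) $\|u\|^2\lesssim\|u\|_N\|u\|_{D'}$.

(c) *For $h\le s\le1$,* $R_s^{1/2}+s^{-1}\simeq L_N^{1/2}+s^{-1}$ *and* $R_s^{-1/2}+s\simeq L_D^{-1/2}+s$.

(d) *For $h\le\sigma\le\tau\le1$,* $R_\sigma^{1/2}\lesssim(1+\log(\tau/\sigma))^2R_\tau^{1/2}$.

*Proof.* (a) For the lower bound, take square roots in $L_N\le L_D$ and in (2.4).

For the upper bound, let $v_s$ be the minimizer in $k_s(L_N;u)$. For $s\ge h$, testing with $\eta_sv_s$ and using (2.9) gives
$$
k_s(L_D;u)\lesssim k_s(L_N;u)+s^{-1}\|u\|^2_{\Gamma_{5s}} .
$$
The last terms sum to at most $10\|u\|^2_{1/\rho}$. For $s<h$ test with $u$. These terms sum to
$$
\lesssim h(L_Nu,u)+\|u\|_\partial^2\lesssim\|u\|_N^2+\|u\|^2_{1/\rho}.
$$
Now apply (2.2).

(b) Let $\|u\|=1$, $\xi=\|u\|_N^2\ge1$ and $m\ge1$. Let $y$ be the projection of $u$ onto the eigenspaces of $L_N^{1/2}$ with eigenvalues at most $m\xi$. Then $\|u-y\|^2\le1/m$ and $(L_Ny,y)\le m^2\xi^2$. By (2.6), $\|y\|^2_\partial\lesssim m\xi$.

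Put $s=1/(m^2\xi)$. If $s\ge h$, let $v=\eta_sy$. Then (2.9) gives $\|y-v\|^2\lesssim1/m$ and $(L_Dv,v)\lesssim m^3\xi^2$. If $s<h$, let $v=y$, so that $(L_Dv,v)\lesssim h^{-2}\le m^4\xi^2$.

Fix the constant $m$ so large that $\|u-v\|\le1/2$. Since $\|v\|_D^2\le\|v\|(L_Dv,v)^{1/2}\lesssim\xi$, we obtain $1/2\le(u,v)\lesssim\xi^{1/2}\|u\|_{D'}$.

(c) By (2.6), $R_s+s^{-2}\simeq L_N+s^{-2}$. Splitting $v=\eta_sv+\chi_sv$ and using (2.9) gives
$$
(\lambda,v)^2\lesssim\big((L_D^{-1}\lambda,\lambda)+s^2\|\lambda\|^2\big)(R_sv,v).
$$
Together with $R_s\lesssim L_D$, this shows $R_s^{-1}+s^2\simeq L_D^{-1}+s^2$. Take square roots in both equivalences.

(d) We may round $\sigma$ and $\tau$ up to powers of two. Let $v_s$ be the minimizer in $k_s=k_s(R_\tau;u)$, and let $k=\sum_sk_s$. For $s\ge\tau$ we have $\|v_s\|^2_\partial\le k_s$. For $s<\tau$, (2.6) gives $\|v_s-v_{2s}\|_\partial^2\lesssim k_s+k_{2s}$. Telescoping and the Cauchy–Schwarz inequality then give
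$$
\|v_s\|^2_\partial\lesssim(1+\log(\tau/s))\,k\qquad(s<\tau).
$$
Testing with $v_s$ for $s<\sigma$, and with $\eta_sv_s$ for $s\ge\sigma$, yields
$$
k_s(R_\sigma;u)\lesssim k_s+\min\{1,s/\sigma\}\|v_s\|_\partial^2 .
$$
Sum over $s$ and use (2.2). ∎

We end the section with the obvious ways of using only one Laplacian. Write
$$
\Phi_\sigma(L)=\sigma^2L^{1/2}+L^{-1/2},
$$
and note that $\Phi_\sigma(L)\ge2\sigma$.

**Example 2.3 (Keeping one of the two boundary conditions).** Both $\Phi_\varepsilon(L_N)$ and $\Phi_\varepsilon(L_D)$ are at most $S^{DS}_\varepsilon$. By Lemma 2.2(c) and (d),
$$
L_D^{1/2}\lesssim(1+\log(\varepsilon/h))^2(L_N^{1/2}+\varepsilon^{-1}),\qquad
L_N^{-1/2}\lesssim(1+\log(1/\varepsilon))^2(L_D^{-1/2}+\varepsilon).
$$
Hence
$$
\operatorname{cond}(S^{DS}_\varepsilon,\Phi_\varepsilon(L_N))\lesssim1+\log^2(\varepsilon/h),\qquad
\operatorname{cond}(S^{DS}_\varepsilon,\Phi_\varepsilon(L_D))\lesssim1+\log^2(1/\varepsilon).
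$$
Lemma 2.2(d) also gives $L_D^{1/2}\lesssim\ell^2L_N^{1/2}$, so that
$$
r^{-1}L_N^{-1/2}\le S_r^{ND}\le2L_N^{-1/2},\qquad L_D^{-1/2}\le S_r^{ND}\lesssim(1+\ell^2/r)L_D^{-1/2}. \tag{2.10}
$$
The corresponding condition numbers are at most $2r$ and $\lesssim1+\ell^2/r$.

## 3. Abstract framework

Fix $\gamma\ge1$. We call a symmetric operator $L$ on $\Lambda_h$ *admissible* if
$$
\gamma^{-1}L_N\le L\le\gamma L_D. \tag{3.1}
$$
This covers Dirichlet conditions on any set of boundary facets and Robin coefficients between $0$ and $O(1/h)$. It also covers uniformly elliptic variable coefficients and potentials between $0$ and $O(\rho^{-2})$. Sparsity is not required, and $L$ may depend on $h$ and on the material parameters.

Our first main result is that nothing in this class improves on Example 2.3 by more than a constant.

**Theorem 3.1.** *Let $h\le\varepsilon\le1$ and $r\ge1$. With infima over all admissible $L$ and all functions $f$ that are positive on the spectrum of $L$,*
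$$
\inf_{L,f}\operatorname{cond}(S^{DS}_\varepsilon,f(L))\simeq1+\min\{\log(1/\varepsilon),\log(\varepsilon/h)\}^2,
$$
$$
\inf_{L,f}\operatorname{cond}(S^{ND}_r,f(L))\simeq1+\min\{r,\ell^2/r\}.
$$

For fixed parameters and sufficiently small $h$, the unavoidable losses are thus of order $1+\log^2(\mu K)$ and $\kappa_1/\kappa_2$.

The second result drops (3.1), but requires the eigenvectors to be independent of the material parameters.

**Theorem 3.2.** *Let $\mathcal S$ be one of the three families in (1.1), for a fixed mesh. Let $\mathcal E$ range over the $L^2$-orthonormal bases of $\Lambda_h$, and let $P$ range over the SPD operators that are diagonal in $\mathcal E$. Then*
$$
\inf_{\mathcal E}\ \sup_{S\in\mathcal S}\ \inf_P\ \operatorname{cond}(S,P)\simeq\ell .
$$

The proof of Theorem 3.1 rests on two lemmas. The first will show that the freedom to choose $f$ does not help.

**Lemma 3.3.** *Let $L$ be admissible, $Le=\xi^2e$ with $\xi>0$, and $\|e\|=1$. Then $\|e\|^2_{D'}\simeq\xi^{-1}$, and there is $\lambda\in\Lambda_h$ with*
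$$
(\lambda,e)=1,\qquad\|\lambda\|_D^2\lesssim\xi,\qquad\|\lambda\|_{N'}^2\lesssim\xi^{-1}.
$$

*Proof.* Taking square roots in (3.1) gives $\|e\|_N^2\lesssim\xi$ and $\|e\|_{D'}^2\lesssim\xi^{-1}$. Lemma 2.2(b) then gives $\|e\|^2_{D'}\gtrsim\xi^{-1}$.

Let $z$ solve $(\xi^{-1}L_D^{1/2}+\xi L_N^{-1/2})z=e$. Put $a=\xi^{-1}L_D^{1/2}z$ and $b=\xi L_N^{-1/2}z$. Then $e=a+b$ and
$$
t:=(z,e)=\xi^{-1}\|z\|_D^2+\xi\|z\|_{N'}^2=\xi\|a\|^2_{D'}+\xi^{-1}\|b\|_N^2 .
$$
Suppose $t\le1$. Then $\|a\|_N\le\|e\|_N+\|b\|_N\lesssim\xi^{1/2}$, and likewise $\|b\|_{D'}\lesssim\xi^{-1/2}$. Applying Lemma 2.2(b) to $a$ and to $b$ gives
$$
1\le2\|a\|^2+2\|b\|^2\lesssim t^{1/2}.
$$
Thus $t\gtrsim1$ in every case, and $\lambda=z/t$ has the stated properties. ∎

The second lemma contains the obstruction. The block $S^{DS}_\varepsilon$ asks for Dirichlet behaviour at lengths below $\varepsilon$ and for Neumann behaviour at lengths above $\varepsilon$. An admissible operator cannot provide both.

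We shall use the logarithmic profiles $g_\sigma=\sum_{\sigma\le s\le1}\chi_s$, where $h\le\sigma\le1$. By (2.9) with $u=1$, we have $\|\chi_s\|^2\lesssim s$ and $(L_N\chi_s,\chi_s)\lesssim1/s$. Hence (2.3) and the definition of $\chi_s$ give
$$
\|g_\sigma\|_N^2\lesssim1+\log(1/\sigma),\qquad g_\sigma\gtrsim\log(1/\sigma)\ \text{ on }\Gamma_{\sqrt\sigma}. \tag{3.2}
$$

**Lemma 3.4.** *There is a constant $C$ with the following property. If $L$ is admissible and both $\log(1/\sigma)$ and $\log(\sigma/h)$ exceed $C$, then some $\lambda\ne0$ satisfies one of*
$$
\|\lambda\|^2_{N'}\gtrsim\log^2(1/\sigma)\,(\Phi_\sigma(L)\lambda,\lambda), \tag{3.3}
$$
$$
\sigma^2\|\lambda\|^2_{D}\gtrsim\log^2(\sigma/h)\,(\Phi_\sigma(L)\lambda,\lambda). \tag{3.4}
$$

*Proof.* **Case 1: $(Lv,v)\ge\sigma^{-1}\|v\|_\partial^2$ for all $v$.** Then $R_\sigma\lesssim L\lesssim L_D$, and Lemma 2.2(c) gives
$$
\Phi_\sigma(L)\lesssim\sigma^2L_D^{1/2}+L_D^{-1/2}+\sigma .
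$$
Put $J=\log(1/\sigma)$ and $\lambda=\eta_\sigma/\rho$. This function vanishes on the boundary cells, and its jumps are $\lesssim h\max\{\rho,\sigma\}^{-2}$. Since $\Gamma_s$ has measure $\lesssim s$, summation over dyadic layers gives
$$
\|\lambda\|_\rho^2\lesssim J,\qquad\|\lambda\|^2\lesssim\sigma^{-1},\qquad(L_D\lambda,\lambda)\lesssim\sigma^{-3}.
$$
The last two bounds imply $\|\lambda\|_D^2\lesssim\sigma^{-2}$. Lemma 2.2(a) implies $\|\lambda\|_{D'}^2\lesssim\|\lambda\|_\rho^2$. Therefore $(\Phi_\sigma(L)\lambda,\lambda)\lesssim J$.

On the other hand, (3.2) and (2.7) with $u=1$ give
$$
(\lambda,g_\sigma)\gtrsim J\int_{3\sigma<\rho\le\sqrt\sigma}\rho^{-1}\gtrsim J^2 .
$$
Hence $\|\lambda\|^2_{N'}\ge(\lambda,g_\sigma)^2/\|g_\sigma\|_N^2\gtrsim J^3$, which proves (3.3).

**Case 2: some $v$ has $\|v\|_\partial=1$ and $(Lv,v)<\sigma^{-1}$.** For $h\le s\le\sigma$, (3.1) gives $(R_sv,v)\lesssim1/s$. We write $\chi_sv=v-\eta_sv$ and use (3.1) and (2.9) to obtain
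$$
\|\chi_sv\|^2\lesssim s,\qquad(L\chi_sv,\chi_sv)\lesssim(Lv,v)+(L_D\eta_sv,\eta_sv)\lesssim1/s .
$$
Put $J=\log(\sigma/h)$ and $u=\sum_{h\le s\le\sigma}\chi_sv$. Then $\|u\|^2\lesssim\sigma$, and $(L^{1/2}u,u)\lesssim J$ by (2.3).

On $\Gamma_{\sqrt{h\sigma}}$ we have $u^2\gtrsim J^2v^2$ pointwise. Apply (2.7) to $v$ with $s_1=h$ and $s_2=\sqrt{h\sigma}$. Since $s_2|v|^2\lesssim1$ and $J$ is large, this gives
$$
\|u\|^2_{1/\rho}\gtrsim J^3 .
$$

It remains to remove the low frequencies of $u$. Let $z=(I+\sigma^2L)^{-1}u$ and $\lambda=u-z$. The spectral theorem gives
$$
(\Phi_\sigma(L)\lambda,\lambda)\le\sigma^2(L^{1/2}u,u)+\sigma\|u\|^2\lesssim\sigma^2J .
$$
It also gives $\|z\|^2\lesssim\sigma$ and $|z|^2\lesssim(Lz,z)\lesssim1/\sigma$. By (2.6) and (2.5), it follows that $\|z\|^2_{\Gamma_s}\lesssim s$ for $h\le s\le\sigma$. Summing over layers, we get $\|z\|^2_{1/\rho}\lesssim J$. For large $J$, Lemma 2.2(a) now gives $\|\lambda\|_D^2\gtrsim\|u-z\|^2_{1/\rho}\gtrsim J^3$, which proves (3.4). ∎

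*Proof of Theorem 3.1.* The upper bounds are in Example 2.3. For the lower bounds, let $S$ be either block and $\theta=\operatorname{cond}(S,f(L))$. Scale $f$ so that
$$
f(L)\le S\le\theta f(L).
$$
For each eigenpair of $L$, the function $\lambda$ of Lemma 3.3 satisfies
$$
f(\xi^2)=f(\xi^2)(\lambda,e)^2\le(f(L)\lambda,\lambda)\le(S\lambda,\lambda). \tag{3.5}
$$
We may assume that the logarithms needed below exceed the constant of Lemma 3.4. Otherwise the claim follows from $\theta\ge1$.

For $S=S^{DS}_\varepsilon$, (3.5) gives $f(\xi^2)\lesssim\varepsilon^2\xi+\xi^{-1}$. Hence $S\lesssim\theta\,\Phi_\varepsilon(L)$. Apply Lemma 3.4 with $\sigma=\varepsilon$. The left sides of (3.3) and (3.4) are both at most $(S\lambda,\lambda)$, so $\theta\gtrsim\min\{\log(1/\varepsilon),\log(\varepsilon/h)\}^2$.

For $S=S_r^{ND}$, (3.5) gives $f(\xi^2)\lesssim\xi^{-1}$. Moreover, $\theta f(\xi^2)\ge(Se,e)\ge\|e\|^2_{D'}\gtrsim\xi^{-1}$. Thus
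$$
S\lesssim\theta L^{-1/2},\qquad L^{-1/2}\lesssim\theta S .
$$
Apply Lemma 3.4 with $\sigma=\sqrt h$. If (3.3) holds, the first inequality gives $\theta\gtrsim\ell^2/r$. The second inequality and (2.10) give $L_D^{1/2}\lesssim\theta(1+\ell^2/r)L^{1/2}$. So if (3.4) holds, then
$$
\theta\gtrsim\frac{\ell^2}{1+\ell^2/r}\gtrsim\min\{r,\ell^2\}\ge\min\{r,\ell^2/r\}.\qquad∎
$$

*Proof of Theorem 3.2.* Put $X=L_N^{1/2}$ and $Y=L_D^{1/2}$. Up to scaling and uniform equivalence, each family contains one of $X^{\pm1}$ and one of $Y^{\pm1}$. To see this, take $\varepsilon\in\{h,1\}$ or $r\in\{1,1+\ell^2\}$.

Condition numbers are unchanged when both operators are inverted. So if the basis $\mathcal E=\{e_j\}$ achieves the worst case $\theta$, there are positive diagonal operators $P=\operatorname{diag}(p_j)$ and $Q=\operatorname{diag}(q_j)$ with
$$
P\le Y\lesssim\theta P,\qquad X\le Q\lesssim\theta X .
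$$
Lemma 2.2(b) gives $1\lesssim\|e_j\|_N^2\|e_j\|^2_{D'}\le q_j/p_j$. As both operators are diagonal, $P\lesssim Q$, and hence $Y\lesssim\theta^2X$.

For small $h$, (3.2), (2.7) and Lemma 2.2(a) give $\|g_h\|_N^2\lesssim\ell$ and $\|g_h\|_D^2\gtrsim\ell^3$. Therefore $\theta\gtrsim\ell$. For the remaining $h$ this follows from $\theta\ge1$.

For the upper bound let $Z=X\#Y$. Since $X\le Y\lesssim\ell^2X$, monotonicity of the mean gives
$$
X\le Z\lesssim\ell X,\qquad Z\le Y\lesssim\ell Z .
$$
Each of the two terms of a block in (1.1) therefore lies between $tZ^{\pm1}$ and $C\ell\,tZ^{\pm1}$, for a suitable sign and some $t>0$. Adding the two bounds shows that an eigenbasis of $Z$ achieves the order $\ell$. ∎

**Remark 3.5 (The coupled system).** Let $\mathcal A$ be the symmetric matrix of the coupled problem, whose diagonal multiplier block is zero. Assume that the eigenvalues of $\operatorname{diag}(P_0,S)^{-1}\mathcal A$ have moduli in $[c_1,c_2]$, where $P_0$ collects the bulk blocks. Replace $S$ by an SPD operator $P$, and put $\theta=\operatorname{cond}(S,P)$.

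The vector $\mathcal A(0,\lambda)$ has no multiplier component. Its dual norm is therefore independent of $P$, and lies between $c_1$ and $c_2$ times $(S\lambda,\lambda)^{1/2}$. Hence the new system has condition number at least $(c_1/c_2)\sqrt\theta$.

If $P$ is scaled so that $P\le S\le\theta P$, the smallest modulus remains at least $c_1$, and the largest is at most $c_2(1+\sqrt\theta)$. So whenever the preconditioner of [11] is robust and its bulk blocks are kept, the optimal orders for the full system are the square roots of those in Theorems 3.1 and 3.2.

## 4. A robust single-pair preconditioner for the Darcy–Stokes system

We leave the classes of §3 by changing the mass matrix together with the stiffness matrix. With $w=\min\{\rho/\varepsilon,1\}$, define
$$
M=w,\qquad(Av,v)=|v|^2_{w^3}+\|v\|^2_w,\qquad H=M^{-1}A. \tag{4.1}
$$
Thus $A$ discretizes $-\nabla\cdot(w^3\nabla)+w$ with natural boundary conditions. It has the sparsity pattern of $L_N$, and $M$ is diagonal. The proposed interface preconditioner is
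$$
B^{DS}_\varepsilon=M\,H^{1/2}(I+\varepsilon^2H)^{-1}. \tag{4.2}
$$

The weight differs from one only in a layer of width $\varepsilon$, so long waves still see a Neumann condition. Within the layer, the weights produce the term $\rho^{-1}$ of Lemma 2.2(a). The next lemma makes this precise.

**Lemma 4.1.** *Let $h\le\varepsilon\le1$ and $w=w_\varepsilon$. Define $(A_1u,u)=|u|_w^2+\varepsilon^{-2}\|u\|^2_{1/w}$ and $M_1=1/w$. Then*
$$
A_1\#M_1\simeq L_D^{1/2}+\varepsilon^{-1}.
$$

*Proof.* For $i=0,1$ let
$$
(A_iu,u)=|u|^2_{w^i}+\varepsilon^{-2}\|u\|^2_{w^{i-2}},\qquad M_i=w^{-i}.
$$
By (2.4) and $h^{-1}\|u\|_\partial^2\lesssim\|u/\rho\|^2$, we have $A_0\simeq L_D+\varepsilon^{-2}$. It is therefore enough to show that $A_0\#M_0\simeq A_1\#M_1$.

Choose a Lipschitz function $\zeta$, supported in $[1/2,2]$, with $\sum_s\zeta(x/s)^2=1$ for all $x>0$. Put $\zeta_s=\zeta(w/s)$, and keep the finitely many $s$ for which $\zeta_s\ne0$. The jumps of $\zeta_s$ are $\lesssim h/(\varepsilon s)$. On the support of $\zeta_s$ and the adjacent cells, $w\simeq s$. Each cell is thus involved in a bounded number of terms.

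Define $(G_su,u)=|u|^2+(\varepsilon s)^{-2}\|u\|^2$, and consider the maps
$$
u\mapsto(\zeta_su)_s,\qquad(u_s)_s\mapsto\sum_s\zeta_su_s .
$$
The second is a left inverse of the first. By the product rule, both are uniformly bounded for the norms given by $A_i$ and $\bigoplus_ss^iG_s$. They are also uniformly bounded for the norms given by $M_i$ and $\bigoplus_ss^{-i}I$. Applying (2.1) to both maps gives
$$
((A_i\#M_i)u,u)\simeq\sum_s(G_s^{1/2}\zeta_su,\zeta_su).
$$
The right side does not depend on $i$. ∎

**Theorem 4.2.** *In the setting of §2, $B^{DS}_\varepsilon\simeq(S^{DS}_\varepsilon)^{-1}$ uniformly for $h\le\varepsilon\le1$.*

*Proof.* We first treat the Darcy term. The jumps of $w$ are at most $2h/\varepsilon$, so the product rule gives
$$
|wv|_w^2+\varepsilon^{-2}\|v\|_w^2\simeq|v|^2_{w^3}+\varepsilon^{-2}\|v\|^2_w .
$$
Thus $A+\varepsilon^{-2}M\simeq MA_1M$, while $M=MM_1M$. By (2.1) and Lemma 4.1,
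$$
M(H+\varepsilon^{-2})^{1/2}\simeq M(L_D^{1/2}+\varepsilon^{-1})M .
$$
It follows that
$$
W:=\varepsilon^2(H+\varepsilon^{-2})^{1/2}M^{-1}\simeq\varepsilon^2L_D^{1/2}+\varepsilon .
$$
We have $S^{DS}_\varepsilon\ge\Phi_\varepsilon(L_D)\ge2\varepsilon$, and $H$ is self-adjoint in the $M$ inner product. Consequently
$$
S^{DS}_\varepsilon\simeq L_N^{-1/2}+W,\qquad(B_\varepsilon^{DS})^{-1}\simeq(A\#M)^{-1}+W,\qquad W\ge\varepsilon M^{-1}. \tag{4.3}
$$

We turn to the Stokes term. Since $w\le1$, we have $A\#M\le L_N^{1/2}$, and so $L_N^{-1/2}\le(A\#M)^{-1}$.

For the converse let $E=E_\varepsilon$. By (2.8) with $\alpha=1$,
$$
\|Ev\|^2+\|v-Ev\|_w^2\lesssim(Mv,v),\qquad(L_NEv,Ev)+\varepsilon^{-2}\|v-Ev\|^2_w\lesssim(Av,v).
$$
Applying (2.1) to $E$ and to $I-E$ gives
$$
\|Ev\|_N^2+\varepsilon^{-1}\|v-Ev\|_w^2\lesssim((A\#M)v,v).
$$
Now $(\lambda,v)\le\|\lambda\|_{N'}\|Ev\|_N+\|\lambda\|_{1/w}\|v-Ev\|_w$. Taking the supremum over $v$ yields
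$$
(A\#M)^{-1}\lesssim L_N^{-1/2}+\varepsilon M^{-1}.
$$
Together with (4.3), this proves the theorem. ∎

**Remark 4.3 (Homogeneous Dirichlet conditions).** For $S^0_\varepsilon$ the two boundary conditions are exchanged, and the obstruction of Lemma 3.4 disappears. Lemma 2.2(b) gives $S^0_\varepsilon\gtrsim\varepsilon$. Lemma 2.2(c) gives $S^0_\varepsilon+\varepsilon\simeq\Phi_\varepsilon(R_\varepsilon)+\varepsilon$. Hence
$$
S^0_\varepsilon\simeq\varepsilon^2R_\varepsilon^{1/2}+R_\varepsilon^{-1/2}\qquad(h\le\varepsilon\le1).
$$
So one admissible Laplacian, with Robin coefficient $(\mu K)^{-1/2}$, is robust in this configuration. By Theorem 3.2, its dependence on the parameters cannot be removed.

## 5. A robust single-pair preconditioner for the Neumann–Dirichlet system

The two terms of $S_r^{ND}$ have the same order, so no length scale separates them. We therefore weight the whole interface. In this section
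$$
M=1/\rho,\qquad(Av,v)=|v|^2_\rho+\|v\|^2,\qquad H=M^{-1}A, \tag{5.1}
$$
and the preconditioner is
$$
B^{ND}_r=M\big(r^{-1}H^{-1}+(I+H)^{-1/2}\big)^{-1}. \tag{5.2}
$$
The weights $\rho$ and $1/\rho$ are those of the Dirichlet integral in polar coordinates about $\partial\Gamma$, as in the classical separation of variables in a wedge.

The pair (5.1) does not depend on $r$. This is consistent with Theorem 3.2, since its eigenvectors are orthogonal with respect to the weight $1/\rho$.

**Theorem 5.1.** *In the setting of §2, the pair (5.1) represents both boundary conditions:*
$$
L_D^{1/2}\simeq M(I+H)^{1/2},\qquad L_N^{1/2}\simeq MH(I+H)^{-1/2}. \tag{5.3}
$$
*Moreover, $B_r^{ND}\simeq(S_r^{ND})^{-1}$ uniformly for $r\ge1$.*

*Proof.* The first equivalence is Lemma 4.1 with $\varepsilon=1$, because then $w=\rho$ and $A_1\simeq A+M$. We shall prove that
$$
\|u\|_N^2\simeq\min_v\ (Av,v)+\|u-v\|_D^2 . \tag{5.4}
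$$
By duality, (5.4) says that $L_N^{-1/2}\simeq A^{-1}+L_D^{-1/2}$. Since $x^{-1}+(1+x)^{-1/2}\simeq x^{-1}(1+x)^{1/2}$, this gives the second equivalence in (5.3). For $r\ge1$ it also gives
$$
S_r^{ND}\simeq r^{-1}A^{-1}+L_D^{-1/2}\simeq(B^{ND}_r)^{-1}.
$$

For "$\lesssim$" in (5.4), it suffices to show that
$$
\|v\|_N^2\lesssim(Av,v). \tag{5.5}
$$
This is a discrete version of a classical weighted embedding, cf. [13]. For $h\le s\le1$, (2.8) with $\alpha=0$ gives
$$
k_s(L_N;v)\lesssim s\big(|v|^2_{w_s^2}+\|v\|^2\big).
$$
For $s<h$ we have $k_s(L_N;v)\le s(L_Nv,v)$, and for $s>1$ we have $k_s(L_N;v)\le s^{-1}\|v\|^2$. Since $\sum_ssw_s^2\lesssim\rho$ and $h\le\rho$, summation in (2.2) proves (5.5).

For "$\gtrsim$", let $v_s$ be the minimizer in $k_s(L_N;u)$. With $\zeta_s=\zeta(\rho/s)$ as in Lemma 4.1, put $v=\sum_s\zeta_s^2v_s$. Since $\sum_s[\zeta_s^2]=0$,
$$
[v]=\sum_s\{\zeta_s^2\}[v_s]+\sum_s[\zeta_s^2]\{v_s-u\}.
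$$
The bounded overlap of the supports now gives
$$
|v|_\rho^2+\|u-v\|^2_{1/\rho}\lesssim\sum_s\big(s|v_s|^2+s^{-1}\|u-v_s\|^2\big)\lesssim\|u\|_N^2 .
$$
Also $\|v\|\le\|u\|+\|u-v\|\lesssim\|u\|_N$, so $(Av,v)\lesssim\|u\|_N^2$. Finally, Lemma 2.2(a) and (5.5) give
$$
\|u-v\|_D^2\lesssim\|u\|_N^2+\|v\|_N^2+\|u-v\|^2_{1/\rho}\lesssim\|u\|_N^2 .\qquad∎
$$

## Appendix A. Proof of Lemma 2.1

Let $U$ be the continuous piecewise linear function whose value at each vertex is the mean of $u$ over the adjacent cells. Let $\Pi$ be the $L^2$ projection onto $\Lambda_h$. Suppose that the weight $a$ has uniformly bounded ratios on touching cells. The standard local estimates for averaging (cf. [14]) then give
$$
\|U\|_a\lesssim\|u\|_a,\qquad\|\nabla U\|_a+h^{-1}\|u-U\|_a\lesssim|u|_a,\qquad\|u-U\|^2_\partial\lesssim h|u|^2. \tag{A.1}
$$
For $V\in H^1(\Gamma)$ we have $\|\Pi V\|_a\le\|V\|_a$. The Poincaré inequality on pairs of adjacent cells gives $|\Pi V|\lesssim\|\nabla V\|$.

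The boundary has a collar. That is, there is a bi-Lipschitz map from $\partial\Gamma\times[0,1]$ onto a neighbourhood of $\partial\Gamma$ in $\overline\Gamma$ which sends $(y,0)$ to $y$. For a polygon it is a strip of quadrilaterals along the sides. In the coordinates $(y,t)$ we have $t/C_1\le\operatorname{dist}(\cdot,\partial\Gamma)\le C_1t$ for some $C_1\ge1$, and $\rho\simeq t+h$. Outside the collar, $\rho\gtrsim1$.

*Proof of (2.4).* Hardy's inequality, applied to $U(y,t)-U(y,0)$, gives
$$
\int_0^1\frac{U^2}{(t+h)^2}\,dt\lesssim h^{-1}U(y,0)^2+\int_0^1(\partial_tU)^2\,dt .
$$
Integrate in $y$ and use (A.1). Outside the collar use $\|u\|^2\le(L_Du,u)$.

*Proof of (2.5)–(2.7).* The Cauchy–Schwarz inequality gives
$$
\int_{\partial\Gamma}(U(y,t)-U(y,0))^2\,dy\lesssim t\|\nabla U\|^2. \tag{A.2}
$$
For small $s$, the set $\Gamma_s$ lies in $\{t\le C_1s\}$, and (2.5) follows from (A.1) and (A.2). For $s\gtrsim1$ it follows from (A.1) and the Friedrichs inequality.

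Take $q=3C_1^2+2$ and $h\le s\le1/q$. The strip $2C_1s\le t\le3C_1s$ lies in $\{s<\rho\le qs\}$. Averaging (A.2) over this strip and using (A.1) gives
$$
\|u\|^2_\partial\lesssim s^{-1}\int_{s<\rho\le qs}u^2+s|u|^2 .
$$
Summing over $s=s_1,qs_1,q^2s_1,\dots$ with $qs\le s_2$ proves (2.7). The same estimate proves (2.6) for $h\le s\le1/q$. The other values of $s$ follow from the case $s=1/q$ or from $\|u\|_\partial^2\lesssim h^{-1}\|u\|^2$.

*Proof of (2.8).* Let $V(y,t)=U(y,s-t)$ for $t<s/2$, and $V=U$ elsewhere. Put $E_su=\Pi V$. Only values of $U$ from the region where $w\simeq1$ enter $V$. Hence
$$
\|V\|\lesssim\|U\|_{w^\alpha},\qquad\|\nabla V\|\lesssim\|\nabla U\|_{w^{\alpha+2}} .
$$
The difference $d=U-V$ is supported in $t\le s/2$ and vanishes at $t=s/2$. We integrate by parts, noting that the boundary term at $t=0$ is nonpositive, and apply the Cauchy–Schwarz inequality. This gives
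$$
\int_0^{s/2}(t+h)^\alpha d^2\,dt\le4\int_0^{s/2}(t+h)^{\alpha+2}(\partial_td)^2\,dt .
$$
Since $w\simeq(t+h)/s$ in this region, $s^{-1}\|d\|_{w^\alpha}\lesssim\|\nabla U\|_{w^{\alpha+2}}$. Finally, $u-E_su=\Pi(u-U)+\Pi d$. Because $w\ge h/s$, (A.1) gives $s^{-1}\|u-U\|_{w^\alpha}\lesssim|u|_{w^{\alpha+2}}$, and (2.8) follows. ∎

## Appendix B. Applying the preconditioners

For both pairs the spectrum of $H$ is bounded above by $Ch^{-2}$. For (4.1) it is also bounded below by $1$. Choose $n=O(\ell)$ such that $4^n$ exceeds the upper bound, and put $t_j=4^j$.

For (4.2), let $\varphi(x)=\sqrt x/(1+\varepsilon^2x)$. We have $\varphi(t)/\varphi(x)\le\max\{t/x,x/t\}^{1/2}$ and $tx/(x+t)^2\le\min\{t/x,x/t\}$. A geometric series therefore bounds $\sum_j\varphi(t_j)t_jx/(x+t_j)^2$ by $C\varphi(x)$. A term with $x\le t_j\le4x$ gives the reverse bound. Hence
$$
(S^{DS}_\varepsilon)^{-1}\simeq\sum_{j=0}^n t_j\varphi(t_j)\,M(A+t_jM)^{-1}A(A+t_jM)^{-1}M .
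$$

For (5.2), the scalar function is comparable to $\min\{rx,1\}$ for $x\le1$ and to $\sqrt x$ for $1\le x\le4^n$. The same is true of $x/(x+r^{-1})+\sum_j2^jx/(x+t_j)$. Hence, with the pair (5.1),
$$
(S^{ND}_r)^{-1}\simeq A(A+r^{-1}M)^{-1}M+\sum_{j=0}^n2^jA(A+t_jM)^{-1}M .
$$

Both expressions are SPD and uniformly equivalent to the exact inverses. Each requires $O(\log(1/h))$ sparse SPD solves on the interface, and neither needs an eigendecomposition or a mesh hierarchy.
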